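\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip,mathtools,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\rH}{\mathring{\mathbb{H}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The transport cost of a global phase rotation in the Heisenberg group}
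\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cristinelli, Pai, Brune and Iglesias compare complex signals by lifting their short-time Fourier transforms to probability measures on the reduced Heisenberg group. We ask how far apart this places $f$ and $e^{i\theta}f$, which have the same spectrogram. Shifting the phase of every atom costs $\theta^{1/2}$. We prove that, for the Gaussian window, the quadratic Wasserstein distance is instead of order $\theta^{3/4}$, up to a power of $\log(1/\theta)$, for every liftable signal other than a Gaussian chirp. For Gaussian chirps we find the exact order, with an exponent that ranges over $(3/4,1]$. The phase orbit of a signal is therefore a curve of infinite length, whose Hausdorff dimension equals $4/3$ exactly when the signal is not a Gaussian chirp. The proofs rest on the dynamics of differential reassignment.
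\end{abstract}

\section{Introduction}

For a signal $f\in L^2(\R;\C)$ and the Gaussian window $\psi(\tau)=(\pi\lambda^2)^{-1/4}e^{-\tau^2/(2\lambda^2)}$, consider the short-time Fourier transform
\[
G_\psi f(t,\omega)=\int_\R f(\tau)\,\overline{\psi(\tau-t)}\,e^{-i\omega(\tau-t)}\,d\tau=A_f(t,\omega)\,e^{i\Theta_f(t,\omega)} .
\]
Cristinelli, Pai, Brune and Iglesias \cite{CPBI} place the normalized magnitude $A_f$ on the graph of $\Theta_f$. This gives a probability measure $\mu_f$ on the reduced Heisenberg group $\rH=\R^2\times\T$. They show that Wasserstein distances between these lifts are invariant under the Schr\"odinger action and separate signals up to positive scaling, and that synthesis from the lift is Lipschitz.

The magnitude $A_f$ already determines $f$ up to a constant factor $e^{i\theta}$. The pairs that the lift separates and the spectrogram does not are therefore measured by a single function,
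\[
D_f(\theta)\coloneqq W_2(\mu_f,\mu_{e^{i\theta}f}).
\]
We determine its order as $\theta\to0$. The answer also limits the stability of the lift $f\mapsto\mu_f$, which is the direction opposite to the one studied in \cite{CPBI}.

The measure $\mu_{e^{i\theta}f}$ is the translate of $\mu_f$ by the central element $(0,0,\theta)$. Horizontal right translations are optimal maps, so their cost does not depend on the measure \cite{AR,CPBI}. The cost of a central translation does. For a Dirac mass it is of order $\theta^{1/2}$. For a smooth density it can be of order $\theta$: Erbar and Juillet \cite{EJ} proved that $W_2$ induces a Riemannian length metric on the translates of the heat kernel, and Bonnefont and Juillet \cite[Section 5]{BJ} used smoothness along the centre to improve on the translation coupling. These are the closest results we know. They do not apply to $\mu_f$, which is spread out in time and frequency but is a Dirac mass on each phase fibre.

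What matters for $\mu_f$ is the characteristic foliation of the phase graph. The length metric carried by such foliations was studied in \cite{BBC}. Here the leaves are the orbits of differential reassignment, which for a Gaussian window is the gradient flow of $\log A_f$ \cite{CDAF,Duits,CPBI}. This flow contracts area at a constant rate, a fact that also underlies the equal-area basins of Gaussian entire functions in \cite{NSV}.

Informally, the exponent arises as follows. A particle that moves horizontally across the leaves drifts off the phase graph. A circulation that preserves $A_f$ can therefore raise the whole graph by $\theta$. The stream function of this circulation diverges logarithmically along the ridges that leave the saddles of $A_f$. Shifting the phase directly on a strip of width $\delta$ around a ridge has quadratic cost $\theta\delta$, and the circulation outside the strip costs $\theta^2/\delta$. The two balance at $\delta=\theta^{1/2}$, which gives $D_f^2\approx\theta^{3/2}$. The proofs must also cover degenerate critical points, multiple zeros and infinitely many ridges.

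\textbf{Contributions:}
\begin{enumerate}
\item \emph{An upper bound uniform in the signal.} There is an absolute constant $C$ such that every $f\ne0$ with $A_f\in L^1$ satisfies (Theorem \ref{thm:upper})
\[
D_f(\theta)\le C\,\theta^{3/4}\log^8(1/\theta),\qquad 0<\theta\le 1/2 .
\]
\item \emph{A lower bound with the same exponent.} If $G_\psi f$ vanishes somewhere, then $D_f(\theta)\ge c_f\,\theta^{3/4}$ for all small $\theta$, with $c_f>0$ (Theorem \ref{thm:lower}). No genericity is assumed.
\item \emph{The exceptional signals.} The remaining signals are the Gaussian chirps. Each has a parameter $a\in[0,1)$ measuring its mismatch with the window, and (Theorem \ref{thm:chirp})
\[
D_f(\theta)\asymp\theta^{\frac{2+a}{2+2a}}\quad\text{if }a>0,\qquad
D_f(\theta)\asymp\theta\sqrt{\log(1/\theta)}\quad\text{if }a=0 .
\]
\item \emph{The dimension of the phase orbit.} The curve $\{\mu_{e^{i\theta}f}\}_\theta$ has Hausdorff dimension $(2+2a)/(2+a)<4/3$ for a Gaussian chirp, and $4/3$ for every other signal (Theorem \ref{thm:dim}). The lift is not Lipschitz into $W_2$ at any signal, for any norm (Corollary \ref{cor:stab}).
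\end{enumerate}

Section \ref{sec:surface} reduces the problem to the plane. Section \ref{sec:upper} constructs the transport plans, and Section \ref{sec:lower} proves the lower bounds and treats chirps. Section \ref{sec:dim} draws the consequences and states what remains open. Appendix \ref{app:cover} proves a covering lemma.

\section{The phase surface}\label{sec:surface}

We begin by expressing $D_f$ through one entire function and one planar vector field.

\begin{assumption}
The window is the Gaussian $\psi$, the signal $f\neq0$ satisfies $A_f\in L^1(\R^2)$, and the lift is taken without amplitude cutoff. The ground distance is the Carnot-Carath\'eodory or the Kor\'anyi distance with the same scale $\lambda$ as the window.
\end{assumption}

Write $|\cdot|_\T$ for the distance to $2\pi\Z$. By \cite[Section 2 and Appendix A]{CPBI}, both ground distances are comparable, with absolute constants, to
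\begin{equation}\label{eq:dist}
\lambda^{-1}|t'-t|+\lambda|\omega'-\omega|+\bigl|\phi'-\phi-\tfrac12(t'-t)(\omega+\omega')\bigr|_\T^{1/2}.
\end{equation}
In particular $D_f(\theta)\lesssim|\theta|^{1/2}$, so no moment condition is needed. Since $D_f$ is even, we take $\theta>0$ small and put
\[
\delta\coloneqq\theta^{1/2},\qquad L\coloneqq\log(1/\delta).
\]
Implicit constants and the required smallness of $\theta$ are absolute in Sections \ref{sec:surface} and \ref{sec:upper} and in the appendix. Elsewhere they may depend on $f$.

\subsection{Bargmann coordinates}

Set $z=(t/\lambda-i\lambda\omega)/\sqrt2$ and $\sigma=\phi-t\omega/2$. Expanding the Gaussian gives
\[
e^{-it\omega/2}G_\psi f(t,\omega)=F(z)e^{-|z|^2/2},\qquad
F(z)\coloneqq\int_\R f(\tau)\psi(\tau)\,e^{\sqrt2\tau z/\lambda-z^2/2}\,d\tau ,
\]
where the entire function $F$ is the Bargmann transform of $f$. We rescale $f$ so that
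\[
\rho\coloneqq|F|e^{-|z|^2/2}
\]
is a probability density, and set $\Omega\coloneqq\{F\ne0\}$. Then $\mu_f$ is the measure $\rho$ carried by the graph $\sigma=\arg F(z)$. By \eqref{eq:dist},
\[
D_f(\theta)^2=\min_{\pi\in\Pi(\rho,\rho)}\int c(z,z')^2\,d\pi ,
\]
where
\begin{equation}\label{eq:cost}
c(z,z')\asymp|z-z'|+\bigl|\theta+\arg F(z')-\arg F(z)-\im(\bar zz')\bigr|_\T^{1/2}.
\end{equation}
On $\Omega$ define a vector field and a one-form by
\[
X\coloneqq\nabla\log\rho=\overline{F'/F}-z,\qquad
w\coloneqq d\arg F-\im(\bar z\,dz).
\]
Thus $w(V)=X\wedge V$, where $X\wedge V\coloneqq\im(\overline XV)$. The form $w$ is the contact form restricted to the phase graph, and $X/2$ is the reassignment field \cite[Proposition 4.16]{CPBI}. We write $X\chi=X\cdot\nabla\chi$, and call the zeros of $X$ \emph{critical points}.

\begin{lemma}\label{lem:path}
Let $\gamma\colon[0,1]\to\Omega$ be a $C^1$ path of length $\ell$ from $z$ to $z'$, and let $c=c(z,z')$. Then
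\[
c\lesssim\ell+\Bigl|\theta+\int_\gamma w\Bigr|^{1/2}.
\]
If $|w(\dot\gamma)|\le1$, then at every point of the path
\[
w(\dot\gamma)=-\theta+O\bigl(c^2+\ell^2+\operatorname{osc}w(\dot\gamma)\bigr).
\]
\end{lemma}
\begin{proof}
We have $\int_\gamma\im(\bar\zeta\,d\zeta)=\im(\bar zz')+O(\ell^2)$. Hence the phase in \eqref{eq:cost} equals $\theta+\int_\gamma w+O(\ell^2)$ modulo $2\pi$. This gives the first claim, and also $|\theta+\int_\gamma w|_\T\lesssim c^2+\ell^2$. If $|w(\dot\gamma)|\le1$, we may replace $|\cdot|_\T$ by the absolute value.
\end{proof}

\begin{definition}
A \emph{Gaussian chirp} is a signal $f(\tau)=\exp(-q_2\tau^2/2+q_1\tau+q_0)$ with $q_j\in\C$ and $\re q_2>0$. Its \emph{mismatch} is $a\coloneqq|1-\lambda^2q_2|/|1+\lambda^2q_2|\in[0,1)$.
\end{definition}

The next fact is the classical step in the proof of Hudson's theorem \cite{Hudson}.

\begin{lemma}\label{lem:hudson}
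$F$ has no zeros if and only if $f$ is a Gaussian chirp. In that case, after a translation and rotation of the plane, $\rho$ is proportional to $\exp\bigl(-\frac{1-a}2x^2-\frac{1+a}2y^2\bigr)$.
\end{lemma}
\begin{proof}
A Gaussian integral shows that the transforms of chirps are exactly the functions $\exp(\alpha z^2/2+\alpha_1z+\alpha_0)$ with $|\alpha|<1$, where $\alpha=(1-\lambda^2q_2)/(1+\lambda^2q_2)$. Conversely, $F$ has order at most two. If it has no zeros, Hadamard's theorem gives it this form, and $\rho\in L^1$ forces $|\alpha|<1$.
\end{proof}

\subsection{The reassignment flow}

Let $g\coloneqq(F'/F)'$. The symmetric matrix $H\coloneqq DX$ acts by $HV=\overline{gV}-V$. Its eigenvalues are $-1\pm|g|$, so $\operatorname{div}X=-2$. The density $\rho$ increases along the flow $\Phi_s$ of $X$ and vanishes at infinity. Hence $\Phi_s$ is defined on $\Omega$ for all $s\ge0$, and
\begin{equation}\label{eq:flow}
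\det D\Phi_s=e^{-2s},\qquad \Phi_s^*w=e^{-2s}w,\qquad \frac{d}{ds}\log\rho(\Phi_sz)=|X(\Phi_sz)|^2 .
\end{equation}
The following lemma does not use the normalization of $\rho$.

\begin{lemma}\label{lem:local}
We have $\rho(z)\lesssim\int_{B(z,1)}\rho$. Suppose that $z\in\Omega$ and $\rho\le1$ on $B(z,2)$, and put $k\coloneqq\rho^{-1}+|X|^2$. There is an absolute $\varepsilon_0>0$ such that on $B(z,\varepsilon_0\rho(z))$
\[
\rho\asymp\rho(z),\qquad \rho|X|\lesssim1,\qquad \|H\|\lesssim k(z),\qquad |g'|\lesssim\rho(z)^{-3}.
\]
\end{lemma}
\begin{proof}
The entire function $F_z(\zeta)\coloneqq F(z+\zeta)e^{-\bar z\zeta-|z|^2/2}$ satisfies
\[
|F_z(\zeta)|=\rho(z+\zeta)e^{|\zeta|^2/2},\qquad (F_z'/F_z)(\zeta)=\overline{X(z+\zeta)}+\bar\zeta .
\]
The first claim is the sub-mean value inequality. Under the extra hypothesis, Cauchy's estimates bound the first three derivatives of $F_z$ on the unit disc. For $|\zeta|\le\varepsilon_0\rho(z)$ it follows that $|F_z|\asymp\rho(z)$ and $|F_z'|\lesssim\rho(z)(1+|X(z)|)$. Now use $g(z+\cdot)=F_z''/F_z-(F_z'/F_z)^2$ and its derivative.
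\end{proof}

\section{Transport by circulation}\label{sec:upper}

All our upper bounds come from planar flows that preserve $\rho$.

\subsection{Stream functions}

\begin{lemma}\label{lem:stream}
Let $\chi\in C^\infty(\Omega)$ be such that $J=\rho^{-1}(\partial_y\chi,-\partial_x\chi)$ has a complete flow on $\Omega$. Then
\[
D_f(\theta)^2\lesssim\theta^2\int\frac{|\nabla\chi|^2}{\rho}+\theta\int|\rho-X\chi| .
\]
\end{lemma}
\begin{proof}
Since $\operatorname{div}(\rho J)=0$, the time-$\theta$ map of $J$ defines a coupling of $\rho$ with itself. Moreover $w(J)=-X\chi/\rho$. Along each trajectory, Lemma \ref{lem:path} and the Cauchy-Schwarz inequality give
\[
c^2\lesssim\theta\int_0^\theta|J|^2\,ds+\int_0^\theta\Bigl|1-\frac{X\chi}{\rho}\Bigr|\,ds .
\]
Integrate against $\rho$ and use its invariance.
\end{proof}

We solve $X\chi=\rho$ approximately by integrating along the reassignment flow for time $L$. Gronwall's inequality would bound the gradient of the result by $e^{CL}$, which loses a power of $\theta$. We need a bound polynomial in $L$. Slow growth of this kind is known for autonomous divergence-free planar fields \cite{BM}. Our field is compressible and singular, and we argue directly.

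\subsection{Growth of gradients under reassignment}\label{subsec:growth}

In this subsection $B_R$ denotes the disc of radius $R$ about a fixed centre. We multiply $F$ by a constant so that $\rho\le1$ on $B_{30L}$; this does not change $X$. Let $\eta$ be smooth and supported in $B_L$, with $0\le\eta\le1$ and $|\nabla\eta|\le1$. Define
\[
\beta\coloneqq\eta\,(\rho-\delta)_+,\qquad E\coloneqq\{\rho\ge\delta\}\cap\overline{B_{2L}} .
\]
Then $|\nabla\beta|\le\rho(1+|X|)$. By \eqref{eq:flow} and the Cauchy-Schwarz inequality, an orbit $z_s=\Phi_sz$ with $z\in\supp\beta$ satisfies
\begin{equation}\label{eq:length}
\int_0^L|X(z_s)|^2\,ds\le L,\qquad\int_0^L|X(z_s)|\,ds\le L ,
\end{equation}
and stays in $E$ for $0\le s\le L$. Let $\beta_s\coloneqq\beta\circ\Phi_{-s}$, extended by zero, and
\[
\chi_0\coloneqq\int_0^L\beta_s\,ds .
\]
This function is Lipschitz and supported in $E$, and
\begin{equation}\label{eq:chi0}
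0\le\chi_0\le L\rho,\qquad X\chi_0=\beta-\beta_L,\qquad\int\beta_L=\delta^2\int\beta .
\end{equation}

The next lemma divides $E$ into few pieces on which $H$ is almost constant. It is proved in Appendix \ref{app:cover}.

\begin{lemma}\label{lem:cover}
The set $E$ is covered by $O(L^9)$ discs $B(p,\ell)$ with $\ell\le1$, such that $B(p,2\ell)\subset\Omega$ and
\[
|g-g(p)|\le\frac{1+|g(p)|}{100L}\quad\text{on }B(p,2\ell).
\]
\end{lemma}

\begin{proposition}\label{prop:BV}
With $k=\rho^{-1}+|X|^2$, we have $\int k\,|\nabla\chi_0|\lesssim L^{14}$.
\end{proposition}
\begin{proof}
For almost every $z\in\supp\beta$ put $V_s\coloneqq D\Phi_s(z)\nabla^\perp\beta(z)$. Then $(\nabla^\perp\beta_s)(z_s)=e^{2s}V_s$, so a change of variables gives
\begin{equation}\label{eq:lagr}
\int k|\nabla\chi_0|\le\int_{\supp\beta}\int_0^Lk(z_s)|V_s|\,ds .
\end{equation}
The critical points form a null set, since $X$ is analytic and not identically zero. We may thus assume $X(z)\ne0$.

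\emph{Step 1: a differential inequality.} Both $V_s$ and $X(z_s)$ solve $\dot V=HV$. Hence $|X(z_s)\wedge V_s|=e^{-2s}|X\beta(z)|$. For a unit vector $e$ we have $\langle He,e\rangle=\re(ge^2)-1$, and two unit vectors satisfy $|e_1^2-e_2^2|=2|e_1\wedge e_2|$. Therefore
\begin{equation}\label{eq:ratio}
\frac d{ds}\frac{|V_s|}{|X(z_s)|}\le2e^{-2s}\,|X\beta(z)|\,\frac{|g(z_s)|}{|X(z_s)|^2}.
\end{equation}

\emph{Step 2: stopping.} The factor $|X|^{-2}$ is too singular near degenerate critical points, but the flow hardly stretches there. Define the closed set
\[
\cT\coloneqq\bigl\{\zeta\in E:\ |X(\zeta)|\le1\text{ and }|g|\le1+2/L\text{ on }B(\zeta,8L|X(\zeta)|)\bigr\}.
\]
Suppose that $z_\tau\in\cT$. While the orbit remains in the disc attached to $z_\tau$, the largest eigenvalue of $H$ is at most $2/L$. During a time $L$, both $|X|$ and $|V|$ then grow by a factor at most $e^2<8$. So the orbit cannot leave that disc, and $|V_s|\le8|V_\tau|$ for $\tau\le s\le L$.

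Set $K_0\coloneqq\one_{E\setminus\cT}/|X|$ and $K\coloneqq\one_{E\setminus\cT}|g|/|X|^2$. Use \eqref{eq:ratio} until the orbit first meets $\cT$, and the preceding bound afterwards. This gives
\[
|V_s|\lesssim\max\{1,|X(z_s)|\}\Bigl(\rho(z)\bigl(1+K_0(z)\bigr)+|X\beta(z)|\int_0^se^{-2r}K(z_r)\,dr\Bigr).
\]
Since $\rho|X|\lesssim1$, we have $k\max\{1,|X|\}\lesssim(1+|X|^2)/\rho$. Also $\rho(z_s)\ge\rho(z_r)$ for $s\ge r$. By \eqref{eq:length},
\[
\int_0^Lk(z_s)|V_s|\,ds\lesssim L\Bigl(1+K_0(z)+|X\beta(z)|\int_0^Le^{-2r}\frac{K(z_r)}{\rho(z_r)}\,dr\Bigr).
\]
Insert this in \eqref{eq:lagr}, substitute $\zeta=z_r$, and use $|X\beta|\le\rho(|X|+|X|^2)$ together with $\rho(z)\le\rho(z_r)$. We obtain
\begin{equation}\label{eq:euler}
\int k|\nabla\chi_0|\lesssim L^3+L\int_E(K_0+KP),
\end{equation}
where
\[
P(\zeta)\coloneqq\int_0^L\bigl[\one_{\supp\beta}\,(|X|+|X|^2)\bigr](\Phi_{-r}\zeta)\,dr .
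\]
The integrand is zero when the backward orbit is undefined. Applying \eqref{eq:length} from the earliest point of this orbit segment that lies in $\supp\beta$ shows that $P\le2L$.

\emph{Step 3: one disc.} Let $B=B(p,\ell)$ be a disc from Lemma \ref{lem:cover}, and let $M=|g(p)|$. By \eqref{eq:euler}, it suffices to prove $\int_B(K_0+KP)\lesssim L^4$.

Suppose first that $M\le1+3/(2L)$. Then $|g|\le1+2/L$ on $2B$, so $|X|>\ell/(8L)$ on $B\cap E\setminus\cT$. The integral is $O(L^3)$.

Suppose now that $M>1+3/(2L)$. The smallest singular value of $H(p)$ is $M-1\ge(M+1)/(2L)$, and $\|H-H(p)\|=|g-g(p)|$. Hence on $2B$
\[
\|H\|\le3M,\qquad|X(\zeta)-X(\zeta')|\ge\frac M{4L}|\zeta-\zeta'| .
\]
If $\zeta_*$ minimizes $|X|$ on $\overline B$, then $|X(\zeta)|\ge M|\zeta-\zeta_*|/(8L)$ on $B$. In particular $\int_BK_0\lesssim L$. Put $\ell_1=\ell e^{-4ML}$. Using $|g|P\lesssim ML$, we get
\[
\int_{B\cap\{|X|\ge\ell_1\}}KP\lesssim ML\cdot\frac{L^2}{M^2}\Bigl(1+\log\frac{M\ell}{\ell_1}\Bigr)\lesssim L^4 .
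\]
If $\zeta\in B$ and $|X(\zeta)|<\ell_1$, the backward orbit has speed at most $|X(\zeta)|e^{3Mr}\le1$ at time $-r$, for $r\le L$, as long as it stays in $2B$. Its length is then at most $|X(\zeta)|e^{3ML}/(3M)<\ell$, so it does stay in $2B$. Thus $P(\zeta)\lesssim|X(\zeta)|e^{3ML}/M$, and
\[
\int_{B\cap\{|X|<\ell_1\}}KP\lesssim e^{3ML}\int_{B\cap\{|X|<\ell_1\}}\frac1{|X|}\lesssim e^{3ML}L^2\ell_1\le L^2 .\qedhere
\]
\end{proof}

\subsection{A bound uniform in the signal}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that $D_f(\theta)\le C\theta^{3/4}\log^8(1/\theta)$ for every $f$ and all $0<\theta\le1/2$.
\end{theorem}
\begin{proof}
Since $D_f(\theta)\lesssim\theta^{1/2}$, we may assume that $\theta$ is small. We first stay in the setting of Section \ref{subsec:growth}. Let $\chi=\chi_0*\varphi$, where $\varphi$ is a standard mollifier of radius $\varepsilon_0\delta/2$. Lemma \ref{lem:local} and \eqref{eq:chi0} give $\chi\in C_c^\infty(\Omega\cap B_{3L})$ and $|\nabla\chi|\lesssim L\rho/\delta$. Since $k\ge1$ on $E$, Proposition \ref{prop:BV} yields
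\[
\int\frac{|\nabla\chi|^2}\rho\lesssim\frac L\delta\int|\nabla\chi_0|\lesssim\frac{L^{15}}\delta .
\]
As in \cite{DL}, the error due to smoothing is a commutator:
\[
\bigl(X\chi-(X\chi_0)*\varphi\bigr)(z)=\int\varphi(z-\zeta)\,\bigl(X(z)-X(\zeta)\bigr)\cdot\nabla\chi_0(\zeta)\,d\zeta .
\]
By Lemma \ref{lem:local}, its $L^1$ norm is $\lesssim\delta\int k|\nabla\chi_0|$. Also $\|\beta*\varphi-\beta\|_1+\|\beta_L\|_1\lesssim\delta L^2$. Hence $\|X\chi-\beta\|_1\lesssim\delta L^{14}$.

Now return to the normalization $\int\rho=1$. Take a partition of unity $(\eta_j)$ subordinate to the discs $B(z_j,L)$, $z_j\in L\Z^2$, with $|\nabla\eta_j|\le1$. Let $m_j=\sup_{B(z_j,30L)}\rho$. The sub-mean value inequality gives $\sum_jm_j\lesssim1$. Applying the construction to $\rho/m_j$ and multiplying by $m_j$, we find $\chi_j$ with
\[
\int\frac{|\nabla\chi_j|^2}\rho\lesssim\frac{m_jL^{15}}\delta,\qquad
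\bigl\|X\chi_j-\eta_j(\rho-\delta m_j)_+\bigr\|_1\lesssim m_j\delta L^{14}.
\]
The supports of the $\chi_j$ have bounded overlap, and $\|\rho-\sum_j\eta_j(\rho-\delta m_j)_+\|_1\lesssim\delta L^2$. Apply Lemma \ref{lem:stream} to a sufficiently large finite sum of the $\chi_j$. The result is $D_f(\theta)^2\lesssim\theta^{3/2}L^{15}$.
\end{proof}

\section{Obstructions to transport}\label{sec:lower}

Critical points give a first, local lower bound. The exponent $3/4$ for general signals requires test functions that follow the flow over long times. From now on $D=D_f(\theta)$, and $\pi$ is an optimal coupling.

\subsection{Critical points}

\begin{lemma}\label{lem:crit}
Every signal satisfies $D\gtrsim\theta\sqrt L$. If some critical point is not isolated, then $D\gtrsim\theta^{3/4}$.
\end{lemma}
\begin{proof}
Let $z$ range over a compact subset of $\Omega$. When $c=c(z,z')$ is small, Lemma \ref{lem:path} applied to the segment $[z,z']$ gives $\theta\lesssim|X(z)|c+c^2$. Thus for all $z'$,
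\[
c(z,z')\gtrsim\frac\theta{|X(z)|+\delta}.
\]
Near a maximum point $p$ of $\rho$ we have $|X(z)|\lesssim|z-p|$. Squaring and integrating gives the first claim.

Let $p$ be a non-isolated critical point. Since $\operatorname{div}X\ne0$, one component of $X$ has nonzero gradient at $p$, so it vanishes on an analytic arc through $p$. The zeros of the other component accumulate on this arc, so it vanishes there too. Hence $|X|\lesssim\delta$ on a set of mass $\gtrsim\delta$ near $p$, and $D^2\gtrsim\theta\delta$.
\end{proof}

\subsection{Flow tubes}

Fix $n\ge1$. Let $\Sigma(v)$, $1<v<n+4$, be a $C^2$ arc that meets each orbit at most once and on which $w=\pm b\,dv$ for a constant $b>0$. The associated \emph{tube} $\cU$ consists of all points $\Phi_s(\Sigma(v))$ with $s<2$, including all negative $s$ for which the flow is defined. By \eqref{eq:flow}, $(v,s)$ are coordinates on $\cU$ in which
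\begin{equation}\label{eq:tube}
w=\pm be^{-2s}\,dv,\qquad\text{and the area element is }be^{-2s}\,dv\,ds .
\end{equation}
Fix a smooth $h\colon\R\to[0,1]$ with $h=1$ on $(-\infty,0]$ and $h=0$ on $[1,\infty)$, and define
\[
I(v)\coloneqq\int\rho\bigl(\Phi_s(\Sigma(v))\bigr)\,h(s)\,ds .
\]
We abbreviate $\tilde c\coloneqq c+\theta$.

\begin{proposition}\label{prop:tube}
Fix $n$ and $\nu\in(0,1)$. Suppose that for each small $\theta$ there are a tube with $\delta^{2-\nu}\le b\le\delta$ and a Borel set $\cE\subset\Omega^2$ with the following properties, the constants being independent of $\theta$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For each compact $Z\subset(1,n+4)$, the set $\{v\in Z,\ s\le3/2\}$ is closed in $\Omega$.
\item $I\lesssim L$, and $I(v)-I(v+n)\gtrsim1$ for $2<v<3$.
\item Each pair $(z,z')\notin\cE$ with $c\le\sqrt b$ and at least one point in $\cU$ is joined by a $C^1$ path $\gamma\colon[0,1]\to\Omega$ such that $w(\dot\gamma)=-\theta+O(\tilde c^2)$ and
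\[
|ds(\dot\gamma)|\lesssim\delta^{\nu-1}\tilde c\ \text{ in }\cU,\qquad
|ds(\dot\gamma)|\lesssim(\delta/b)\,\tilde c\ \text{ in }\cU\cap\{s>-1\}.
\]
\end{enumerate}
Then $\theta\lesssim D^2/b+\pi(\cE)$.
\end{proposition}
\begin{proof}
Let $\varphi\ge0$ be smooth, with integral one and support in $(2,3)$. Define $\Xi\in C_c^\infty(1,n+4)$ by $\Xi'(v)=\varphi(v)-\varphi(v-n)$. By (a), the function $\xi\coloneqq\Xi(v)h(s)$ extends by zero to a $C^1$ function on $\Omega$, and
\[
d\xi=\Lambda w+\Xi h'\,ds,\qquad\Lambda\coloneqq\pm b^{-1}e^{2s}\,\Xi'(v)h(s).
\]
Put $R(z,z')\coloneqq\xi(z')-\xi(z)+\theta\Lambda(z)$. Both marginals of $\pi$ equal $\rho$, so \eqref{eq:tube} and (b) give
\begin{equation}\label{eq:main}
\Bigl|\int R\,d\pi\Bigr|=\theta\Bigl|\int\Xi'I\,dv\Bigr|\gtrsim\theta .
\end{equation}

We have $|R|\lesssim1$. The pairs in $\cE$ and those with $c>\sqrt b$ therefore contribute $O(\pi(\cE)+D^2/b)$. Pairs with neither point in $\supp\xi$ contribute nothing. For all other pairs, (c) gives
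\[
R=\int_0^1\Bigl[\theta\bigl(\Lambda(z)-\Lambda(\gamma)\bigr)+(\Xi h')(\gamma)\,ds(\dot\gamma)\Bigr]+O(\tilde c^2/b).
\]
If $c\ge\delta$, this is $O(c^2/b)$.

If $c<\delta$, then inside $\cU$ we have $|dv(\dot\gamma)|\lesssim\theta/b\le\delta^\nu$ and $|ds(\dot\gamma)|\lesssim\delta^\nu$. Follow $\gamma$ from an endpoint in $\supp\xi$. By (a) it cannot leave $\cU$, and both $v$ and $s$ vary by $O(\delta^\nu)$ along it. Hence
\[
|R|\lesssim\theta\delta^\nu\,\frac{e^{2s(z)}}b\,\one_\cU(z)+\frac\delta b\,\tilde c\;\one_{\cU\cap\{s>-1\}}(z)+\frac{\tilde c^2}b .
\]
By \eqref{eq:tube} and (b), $\int_\cU b^{-1}e^{2s}\rho\lesssim L$, and $\cU\cap\{s>-1\}$ has mass $O(b)$. Combining these estimates with \eqref{eq:main} and the Cauchy-Schwarz inequality, we find
\[
\theta\lesssim\pi(\cE)+\theta\delta^\nu L+\frac{\delta(D+\theta)}{\sqrt b}+\frac{(D+\theta)^2}b .
\]
Apply Young's inequality to the third term, and absorb $\theta\delta^\nu L$ and $\theta^2/b\le\theta\delta^\nu$ on the left.
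\end{proof}

\subsection{Signals whose transform has a zero}

Let $z_0$ be a zero of $F$ of multiplicity $m$. In view of Lemma \ref{lem:crit}, we assume until Theorem \ref{thm:lower} that all critical points are isolated. We need two local descriptions of the flow.

\paragraph{Near the zero.} Write $z=z_0+re^{i\vartheta}$. Then $w-m\,d\vartheta$ and $X-(m/r)\partial_r$ are smooth in $z$. Consequently $w$ and $rX$ are smooth in $(r,\vartheta)$ up to $r=0$, and $rX$ has a positive radial component on some disc $r\le2r_0$. Backward orbits in this disc reach $z_0$ in bounded time. The time and the point at which the forward orbit meets $r=2r_0$ are smooth functions of $(r,\vartheta)\in[0,2r_0]\times\T$.

\paragraph{Near a critical point.} A critical point $p$ with $|g(p)|<1$ is a sink. If $|g(p)|\ge1$, then $H(p)$ has one negative and one nonnegative eigenvalue. By the stable, unstable and centre manifold theorems \cite{Kelley}, each eigenvector is tangent to a locally invariant $C^4$ curve. Taking these curves as the axes of local coordinates $(x,y)$, the flow becomes
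\[
\dot x=A(x,y),\qquad\dot y=-yB(x,y),
\]
where $A,B\in C^2$, $A(0,y)=0$, $\partial_xA(0,0)=|g(p)|-1$ and $B(0,0)=|g(p)|+1$. Put $Q=A/B$. We can choose $\nu\in(0,1)$ and a box $|x|,|y|\le2\varepsilon$ on which $B\ge1$ and
\begin{equation}\label{eq:gap}
|\partial_xQ|\le1-\nu,\qquad|g|-1\le(1-\nu)B .
\end{equation}
Since $p$ is isolated, for small $\varepsilon$ the quotient $A(x,0)/x$ has a strict sign on each of the two \emph{sides} $x>0$ and $x<0$. Call a side \emph{outgoing} if this sign is positive, and \emph{incoming} otherwise. Along an orbit in the box,
\[
\frac d{ds}\log|x|=\frac{A(x,0)}x+O(|y|),\qquad\int|y|\,ds\le2\varepsilon .
\]
After decreasing $\varepsilon$, we conclude that for $s\le s'$
\begin{equation}\label{eq:sides}
|x(s')|<2|x(s)|\ \text{ on an incoming side},\qquad|x(s)|<2|x(s')|\ \text{ on an outgoing side}.
\end{equation}

\begin{lemma}\label{lem:saddle}
There is a critical point $p$ with $|g(p)|\ge1$ and with an outgoing side, such that one half of its $y$-axis lies on an orbit issuing from $z_0$.
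\end{lemma}
\begin{proof}
Let $\Gamma$ be the circle $r=r_0$. Its forward orbits stay in a compact subset of $\Omega$, which contains finitely many critical points. Enclose these in disjoint open discs contained in $\Omega$. As $X$ is a gradient, each orbit from $\Gamma$ converges to one such point $p$. By \eqref{eq:sides}, it cannot converge within an outgoing side.

Suppose that the lemma fails. Then for each such orbit, either $p$ is a sink, or both sides of $p$ are incoming, or the orbit ends in an open incoming side. In each case, using \eqref{eq:sides} in the last two, all sufficiently close orbits lie in the disc around $p$ from a common time onwards. By compactness, $\Phi_s(\Gamma)$ lies in the union of the discs for large $s$. Being connected, it lies in one disc. This is impossible, because $\Phi_s(\Gamma)$ is homotopic to $\Gamma$ in $\Omega$ and so winds once around $z_0$.
\end{proof}

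\begin{theorem}\label{thm:lower}
If $f$ is not a Gaussian chirp, then $D_f(\theta)\gtrsim\theta^{3/4}$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:hudson} and \ref{lem:crit}, we may assume the setting above. Take $p$ from Lemma \ref{lem:saddle}. Reflect the coordinates so that $x>0$ is outgoing and the positive $y$-axis comes from $z_0$.

\emph{Step 1: passage near $p$.} Follow the orbit of $(\varepsilon,y)$ backwards, for small $y>0$. We can parametrize it as $(x_y(\tau),ye^\tau)$, where
\[
x_y'=-Q(x_y,ye^\tau),\qquad x_y(0)=\varepsilon,\qquad0\le\tau\le\tau_y\coloneqq\log(\varepsilon/y).
\]
By \eqref{eq:sides}, $0<x_y<2\varepsilon$ on this interval. The solution $x_0$ for $y=0$ decreases to zero. Gronwall's inequality and \eqref{eq:gap} give
\begin{equation}\label{eq:gron}
|x_y(\tau)-x_0(\tau)|\lesssim ye^\tau .
\end{equation}
For each fixed $\tau$ we have $\limsup_{y\to0}x_y(\tau_y)\le2x_0(\tau)$. Hence $x_y(\tau_y)\to0$. For small $y$, the backward orbit therefore follows that of $(0,\varepsilon)$. It reaches the disc $r\le r_0$ in bounded time within a fixed compact subset of $\Omega$, and then reaches $z_0$.

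Let $\tilde I(y)$ be the integral of $\rho\,h(s)$ along this orbit, with $s=0$ at $(\varepsilon,y)$. In the box $|ds|=d\tau/B$. Since $\rho/B$ is Lipschitz, \eqref{eq:gron} yields
\[
\tilde I(y)=\int_0^{\tau_y}\frac\rho B\bigl(x_0(\tau),0\bigr)\,d\tau+O(1).
\]
Thus there are $c_1,C_1>0$ such that, for all small $y\le y'$,
\begin{equation}\label{eq:log}
\tilde I(y)-\tilde I(y')\ge c_1\log(y'/y)-C_1 .
\end{equation}

\emph{Step 2: the tube.} Since $A(\varepsilon,0)>0$, the line $x=\varepsilon$ is transverse to $X$ near $y=0$. Take $b=\delta$. Define $v$ on this line by letting $\delta v$ be the modulus of the integral of $w$ from $(\varepsilon,0)$ to $(\varepsilon,y)$. Let $\Sigma$ be the part where $y>0$ and $1<v<n+4$. For small $\theta$ we have $y\asymp\delta v$, with constants independent of $n$.

The density $\rho$ varies by $O(\delta)$ on $\Sigma$, while an orbit gains a fixed amount of $\rho$ before leaving a fixed flow box around $(\varepsilon,0)$. So no orbit meets $\Sigma$ twice. By Step 1, the tube lies in a fixed compact set whose only zero of $F$ is $z_0$, and $s\ge-CL$ on it. This lower bound and the continuity of the forward flow give (a) and $I\lesssim L$. The rest of (b) follows from \eqref{eq:log} once $n$ is fixed large enough.

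Next we bound $ds$. It is bounded on $\cU\cap\{s>-1\}$. At a point of $\cU$ with $s<0$, the number $-s$ is the hitting time of $\Sigma$, so $|ds|\lesssim\|D\Phi_{-s}\|$. The largest eigenvalue of $H$ is $|g|-1$. By \eqref{eq:gap}, the passage through the box contributes at most $e^{(1-\nu)\tau_y}\lesssim\delta^{\nu-1}$ to this norm. Hence $|ds|\lesssim\delta^{\nu-1}$ on $\cU\cap\{r\ge r_0/2\}$. By the description near the zero,
\[
|\partial_rs|+|\partial_\vartheta s|\lesssim\delta^{\nu-1}\qquad\text{on }\cU\cap\{r\le2r_0\}.
\]

\emph{Step 3: the paths.} Consider a pair with $c\le\sqrt\delta$ and at least one point in $\cU$. If $|z-z_0|\ge r_0$, the segment $[z,z']$ satisfies (c), by Lemma \ref{lem:path} and Step 2.

Suppose that $|z-z_0|<r_0$. Since $\arg F-m\vartheta$ is smooth in $z$, \eqref{eq:cost} gives $|m(\vartheta'-\vartheta)|_\T\lesssim\tilde c$. If $m=1$, take $\cE=\emptyset$. If $m\ge2$, take
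\[
\cE=\{|z-z_0|\le C_2\,c(z,z')\},
\]
with $C_2$ so large that $|\vartheta'-\vartheta|_\T\le\pi/m$ outside $\cE$. In both cases, pairs outside $\cE$ satisfy $|r'-r|+|\vartheta'-\vartheta|_\T\lesssim\tilde c$. Join them by the short straight segment in the coordinates $(r,\vartheta)$. This path avoids $z_0$ and has length $O(\tilde c)$. As $w$ is smooth in these coordinates, $w(\dot\gamma)$ is $O(\tilde c)$ and oscillates by $O(\tilde c^2)$. Lemma \ref{lem:path} and Step 2 again give (c).

Finally, let $m\ge2$. For small $r>0$, Chebyshev's inequality gives
\[
\pi(\cE)\le\int_{B(z_0,r)}\rho+\frac{C_2^2D^2}{r^2}\lesssim r^4+\frac{D^2}{r^2},
\]
and so $\pi(\cE)\lesssim D^{4/3}$. Proposition \ref{prop:tube} now yields $\theta\lesssim D^2/\delta+D^{4/3}$ for every $m$. Whichever term is larger, $D\gtrsim\theta^{3/4}$.
\end{proof}

\subsection{Gaussian chirps}

\begin{theorem}\label{thm:chirp}
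Let $f$ be a Gaussian chirp with mismatch $a$. If $a>0$, then $D_f(\theta)\asymp\theta^{(2+a)/(2+2a)}$. If $a=0$, then $D_f(\theta)\asymp\theta\sqrt{\log(1/\theta)}$.
\end{theorem}
\begin{proof}
In the coordinates of Lemma \ref{lem:hudson}, $X=-((1-a)x,(1+a)y)$. Define
\[
T\coloneqq\frac L{1+a},\qquad b\coloneqq e^{-2T}=\theta^{1/(1+a)} .
\]
For $a>0$ we must show that $D^2\asymp\theta b$.

\emph{Upper bounds.} Let $\rho_s=\rho\circ\Phi_{-s}\le\rho$ and $\chi=\int_0^T\rho_s\,ds$. The field $J$ of Lemma \ref{lem:stream} grows at most linearly, so its flow is complete. We have $\int|\rho-X\chi|=\int\rho_T=b$ and
\[
\int\frac{|\nabla\rho_s|^2}\rho\le\int\frac{|\nabla\rho_s|^2}{\rho_s}\lesssim e^{2(1+a)s}e^{-2s}=e^{2as}.
\]
If $a>0$, Minkowski's inequality gives $\int|\nabla\chi|^2/\rho\lesssim e^{2aT}=b/\theta$, so $D^2\lesssim\theta b$. If $a=0$, then $\chi$ is radial and
\[
|\nabla\chi|=\frac{\rho-\rho_T}{|z|}\le\rho\,\min\Bigl\{\frac1{|z|},\frac{|z|}\theta\Bigr\}.
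\]
This gives $D^2\lesssim\theta^2L$.

\emph{Lower bounds.} The case $a=0$ is Lemma \ref{lem:crit}. For $a>0$ put $\nu=2a/(1+a)$, so that $b=\delta^{2-\nu}$. Take $n=1$ and
\[
\Sigma(v)=\Bigl(e^{-(1-a)T},\frac{\delta v}{1-a}\Bigr),
\]
on which $w=-b\,dv$. Backward orbits leave every compact set uniformly in $v$, so (a) holds. We have
\[
I(v)=\int_\R\rho\Bigl(e^{-(1-a)\tau},\frac v{1-a}e^{-(1+a)\tau}\Bigr)h(\tau-T)\,d\tau\lesssim L .
\]
The integrand decreases in $v$. The interval $0\le\tau\le1$ alone contributes a fixed positive amount to $I(v)-I(v+1)$. This proves (b).

Let $\cE=\{|z|>\delta^{-1/4}\}$, so that $\pi(\cE)=o(\theta)$. For a pair outside $\cE$ with $c\le\sqrt b$, use the straight segment. Along it $|w(\dot\gamma)|\lesssim\delta^{1/4}$, and $w(\dot\gamma)$ oscillates by $O(c^2)$, so Lemma \ref{lem:path} applies. On the tube $s=-T-(1-a)^{-1}\log x$. Therefore $|ds|\lesssim e^{(1-a)T}=\delta/b=\delta^{\nu-1}$, which proves (c). Proposition \ref{prop:tube} gives $D^2\gtrsim\theta b$.
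\end{proof}

\section{The dimension of the phase orbit}\label{sec:dim}

The preceding estimates determine the dimension of the curve $\mathcal C_f\coloneqq\{\mu_{e^{i\theta}f}:\theta\in\T\}$ for every signal.

\begin{theorem}\label{thm:dim}
The curve $\mathcal C_f$ has infinite length with respect to $W_2$, and its Hausdorff dimension is
\[
\dim_H\mathcal C_f=
\begin{cases}
\dfrac{2+2a}{2+a}&\text{if $f$ is a Gaussian chirp with mismatch $a$},\\[2ex]
\dfrac43&\text{otherwise}.
\end{cases}
\]
Every value in $[1,4/3]$ occurs. The value $1$ occurs exactly for the nonzero multiples of time-frequency shifts of the window.
\end{theorem}
\begin{proof}
Central translations are isometries, so $W_2(\mu_{e^{i\theta}f},\mu_{e^{i\theta'}f})=D_f(\theta-\theta')$. By Lemma \ref{lem:crit}, $D_f(\theta)/\theta\to\infty$, and the length is infinite. Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:chirp} give $D_f(\theta)=\theta^{\kappa+o(1)}$, where $1/\kappa$ is the stated value. For every small $\epsilon>0$, the parametrization by $\theta$ is therefore $(\kappa-\epsilon)$-H\"older, and on short arcs its inverse is $(\kappa+\epsilon)^{-1}$-H\"older. Hence the dimension is $1/\kappa$. Finally, $a$ takes every value in $[0,1)$, and $a=0$ means $q_2=\lambda^{-2}$.
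\end{proof}

In particular, the Lipschitz bound for synthesis in \cite[Proposition 4.14]{CPBI} has no counterpart for the lift in $W_2$.

\begin{corollary}\label{cor:stab}
Let $\|\cdot\|$ be a norm on a complex vector space of signals containing $f$. Suppose that $W_2(\mu_f,\mu_{\tilde f})\le C\|f-\tilde f\|^\kappa$ for all $\tilde f$ near $f$. Then $\kappa<1$. If $\kappa>3/4$, then $f$ is a Gaussian chirp.
\end{corollary}
\begin{proof}
Take $\tilde f=e^{i\theta}f$, and apply Lemma \ref{lem:crit} and Theorem \ref{thm:lower}.
\end{proof}

\begin{remark}
We do not know whether the logarithmic factor in Theorem \ref{thm:upper} can be removed in general, and we have not optimized its power. It is absent for the Hermite functions, for which $F$ is a multiple of $z^m$ with $m\ge1$. There $X=X_r\partial_r$ with $X_r=m/r-r$. The radial stream function with $\chi'=\rho X_r/(X_r^2+\theta)$ satisfies $\int|\nabla\chi|^2/\rho\lesssim1/\delta$ and $\int|\rho-X\chi|\lesssim\delta$. Hence $D_f(\theta)\asymp\theta^{3/4}$, and the order in Theorem \ref{thm:lower} is attained.
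\end{remark}

\begin{remark}
The lower bounds depend on the window being Gaussian. Take $\lambda=1$, the first Hermite function as window, and the standard Gaussian as signal. In the coordinates above the transform is a multiple of $\bar ze^{-|z|^2/2}$, so $w=-(1+r^2)\,d\vartheta$. Rotating each circle by the angle $\theta/(1+r^2)$ preserves the amplitude, moves points by at most $\theta/2$, and gives $\int w=-\theta$. The proof of Lemma \ref{lem:path} then shows that $D_f(\theta)\lesssim\theta$, so this phase orbit has finite length.
\end{remark}

\appendix
\section{The covering lemma}\label{app:cover}

We use Landau's lemma \cite[Section 3.9, Lemma $\alpha$]{Titchmarsh}. Let $G$ be holomorphic on $|\zeta|\le R$, with $|G/G(0)|<e^N$ there and $N>1$. Then
\[
\Bigl|\frac{G'}G(\zeta)-\sum_j\frac1{\zeta-\zeta_j}\Bigr|\lesssim\frac NR\qquad\text{for }|\zeta|\le R/4,
\]
where the $\zeta_j$ are the zeros of $G$ in $|\zeta|\le R/2$, with multiplicity. By Jensen's formula there are $O(N)$ of them.

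\begin{proof}[Proof of Lemma \ref{lem:cover}]
We may assume that $E$ contains a point $p_0$. Choose $\kappa\in\{-4,4\}$ with $|g(p_0)-\kappa|\ge4$. In the notation of Lemma \ref{lem:local}, consider the entire functions
\[
G_1=F_{p_0},\qquad G_2=G_1^2\bigl(g(p_0+\cdot)-\kappa\bigr)=G_1G_1''-(G_1')^2-\kappa G_1^2 .
\]
Both are bounded by $e^{CL^2}$ on $|\zeta|\le20L$, and both have modulus at least $\delta^2=e^{-2L}$ at the origin. Apply Landau's lemma to each. We obtain a set $S$ of $O(L^2)$ points, containing the zeros of $F$ in $B_{3L}$, such that on $B_{3L}$
\[
\Bigl|\frac{g'}{g-\kappa}\Bigr|\lesssim\frac{L^2}d,\qquad d\coloneqq\min\{1,\operatorname{dist}(\cdot,S)\}.
\]
For a small absolute $\varepsilon_1>0$ define
\[
\ell(p)\coloneqq\varepsilon_1\max\{L^{-3}d(p),\delta^4\}.
\]
Let $p\in E$. If the maximum is attained by the first term, integrating the last bound gives $|g-g(p)|\lesssim\varepsilon_1|g(p)-\kappa|/L$ on $B(p,2\ell(p))$. Otherwise Lemma \ref{lem:local} gives $|g-g(p)|\lesssim\varepsilon_1\delta\le\varepsilon_1/L$ on this disc. In both cases the disc lies in $\Omega$, and the required inequality holds when $\varepsilon_1$ is small.

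By the Vitali covering lemma, there are disjoint discs $B(p_i,\ell(p_i)/5)$ with $p_i\in E$ whose fivefold dilates cover $E$. Since $\ell$ is $\varepsilon_1$-Lipschitz, their number is at most a constant times
\[
\int_{B_{3L}}\ell^{-2}\lesssim L^6\bigl(L^2+\#S\cdot\log(1/\delta)\bigr)\lesssim L^9 .\qedhere
\]
\end{proof}

\end{document}
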